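# A Sharp Convergence Threshold for Riemannian Gradient Ascent in Generic MIMO Multiple Access Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask which geometries of the semidefinite cone lead continuous-time gradient ascent to the sum capacity of a MIMO multiple access channel. We consider the geometries that rescale a gradient $S$ to $(Q^aSQ^b+Q^bSQ^a)/2$, where $0\le a\le b$ and $a+b\ge1$. They include both metrics of Mertikopoulos and Moustakas, and only two of them are Hessians of trace functions. For almost every channel, we prove that every interior trajectory converges to the optimum when $b\ge1$, with a capacity gap of $O(t^{-1/(a+b-1)})$ when $b>1$. This threshold is sharp: on the same channels, if $b<1$ and the optimum is rank-deficient, almost no trajectory attains capacity. When $b\ge2$ and $a+b>2$, no genericity is needed. In that range every interior trajectory attains capacity on every channel, and we compute the exact limit of the rescaled gap.**

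***Index Terms*—Distributed optimization; non-Hessian gradient flows; kernel metrics; multiple access channel; MIMO.**

## I. Introduction

In a multi-antenna uplink, each transmitter chooses a signal covariance matrix, and the sum capacity is the maximum of a concave function of these matrices. Iterative water-filling [2] computes this maximum one user at a time. Mertikopoulos and Moustakas [1] proposed that all users instead move together along the gradient for the metric $\operatorname{tr}(Q^{-r/2}AQ^{-r/2}B)$, with $r=1$ or $r=2$. Their Theorem 1 asserts that the sum rate is nondecreasing and that every interior trajectory converges to a solution. They also raise the question of how the geometry should be chosen.

Most of the available convergence theory needs the metric to be the Hessian of a convex function [3], [4]. This covers matrix exponential learning [5] and the case $r=2$, where the recent analysis of logarithmic barriers in [6] gives a gap of $O(\log t/t)$. Optimality results are also known for the Bures–Wasserstein flow, which is Euclidean gradient flow in a matrix factor [7, Thm. 5.10]. For general $r$, neither structure is present. Lin, Piliouras, Sim and Varvitsiotis [8] study these metrics in quantum common-interest games and show that limit points are rest points. This does not give optimality, because every rank-one profile is a rest point.

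In this paper, we prove global convergence without either structure, for a two-parameter family of the kernel metrics of Hiai and Petz [9]. For the metrics of [1] with a real exponent $r\ge1$, our results read as follows.

- For every $r\ge2$ and almost every channel, all interior trajectories converge to the solution.
- For every $r\ge4$ and every channel, all interior trajectories attain capacity, and $t^{1/(r-1)}$ times the gap has an explicit limit.
- For $r<2$ and almost every channel with a rank-deficient solution, almost all trajectories miss capacity. In particular, the assertion of [1] for $r=1$ is false.

Several of our tools have precedents. The use of Sard's theorem follows the genericity theory of semidefinite programming [10]. The proof for arbitrary channels uses a self-similar energy in the manner of Giga and Kohn [11], and compares a function with its radial derivative along analytic arcs, as in [12]. A different failure of an interior method, caused by discrete steps, was found by Muramatsu [13].

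## II. System Model

There are $K$ users and a receiver with $n$ antennas. User $k$ has $m_k$ antennas, power $P_k>0$ and a nonzero channel matrix $H_k\in\mathbb C^{n\times m_k}$. The sum rate problem is

$$\text{maximize }\ \Phi(Q)=\log\det W,\qquad W=I+\sum\nolimits_kH_kQ_kH_k^\dagger, \tag{SRP}$$

over $\mathcal X=\{Q: Q_k\succeq0,\ \operatorname{tr}Q_k=P_k\}$. Its value is $\Phi^*$, and $\mathcal X^\circ$ is the set of positive-definite profiles. We identify profiles with block-diagonal matrices, write $\langle A,B\rangle=\operatorname{tr}(AB)$, and use the Frobenius norm. The positive constants $c,C$ may change from line to line, and may depend on the channel, the metric and the trajectory.

The Euclidean gradient of $\Phi$ has blocks $V_k=H_k^\dagger W^{-1}H_k$. For $\mu\in\mathbb R^K$, let $S=S(Q,\mu)$ have blocks $V_k-\mu_kI$. By concavity,

$$\Phi(Q')-\Phi(Q)\le\langle S,Q'-Q\rangle\qquad(Q,Q'\in\mathcal X).\tag{1}$$

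Hence, along any sequence of pairs $(Q,\mu)$,

$$SQ\to0\ \text{ and }\ \limsup\lambda_{\max}(S)\le0\quad\Longrightarrow\quad\Phi(Q)\to\Phi^*.\tag{2}$$

Call $(Q,\mu)$ *critical* if $SQ=0$. Solutions of (SRP) correspond to critical pairs with $S\preceq0$. Since $\log\det$ is strictly concave, all solutions have the same $W$. They therefore share the multipliers $\mu_k^*=\lambda_{\max}(V_k)>0$ and the matrix $S$, which we denote by $S^*$.

**Definition 1.** A channel $H$ is *regular* if:

- **(R1)** For each $v\in\mathbb R$ there are $\bar S$ and $C,\eta>0$ such that $\|S-\bar S\|\le C\|SQ\|$ for all $(Q,\mu)$ with $|\Phi(Q)-v|\le\eta$.
- **(R2)** The solution $Q^*$ is unique, $Q^*-S^*\succ0$, and $\|Q-Q^*\|\le C\|SQ\|$ for $(Q,\mu)$ near $(Q^*,\mu^*)$.

**Lemma 1.** *For any dimensions and powers, Lebesgue-almost every channel is regular.*

*Proof:* After replacing $\Phi$ by $\det W$, regularity is a semialgebraic condition, so it is measurable. By Fubini's theorem, it suffices to fix $H$ and show that $(H_kB_k^{-1/2})_k$ is regular for almost every block-diagonal $B\succ0$. Substitute $B^{-1/2}QB^{-1/2}$ for $Q$ and $B^{1/2}SB^{1/2}$ for $S$. We may then keep the channel $H$ and work with

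$$\operatorname{tr}(B_kQ_k)=P_k,\qquad S_k=V_k-\mu_kB_k.$$

*Step 1: choice of $B$.* Fix a set $\mathcal J$ of users and ranks $\rho_k\ge1$ for $k\in\mathcal J$. Let $\mathcal N$ consist of the Hermitian families $(Q_k,S_k)_{k\in\mathcal J}$ with $Q_k\succeq0$ of rank $\rho_k$, $S_kQ_k=0$ and $H_kQ_k\ne0$. It is a manifold of dimension

$$\sum\nolimits_{\mathcal J}\left[2m_k\rho_k-\rho_k^2+(m_k-\rho_k)^2\right]=\sum\nolimits_{\mathcal J}m_k^2.$$

Let $V^{\mathcal J}$ be the gradient computed with the other users removed, and set

$$\Theta(Q,S)_k=P_k(V_k^{\mathcal J}-S_k)/\operatorname{tr}(V_k^{\mathcal J}Q_k).$$

This map is smooth near $\mathcal N$, and its target has the dimension of $\mathcal N$. The subset of $\mathcal N$ where $Q+S$ is singular is null, and so is its image. By Sard's theorem, for almost every $B$ and all $\mathcal J,\rho$, the family $B_{\mathcal J}$ avoids this image and is a regular value of $\Theta|_{\mathcal N}$.

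The regular points are covered by countably many smooth inverse branches $B\mapsto(Q,S)$. On a branch, put $Q_k=0$ for $k\notin\mathcal J$ and $\mu_k=\operatorname{tr}(V_kQ_k)/P_k$. We include the trivial branch $\mathcal J=\emptyset$. The ranks and $\operatorname{tr}(B_kQ_k)$ are constant along a branch, so $\langle S,dQ\rangle=0$ and

$$d\Phi=-\sum\nolimits_k\mu_k\langle Q_k,dB_k\rangle.$$

Two smooth functions have equal differentials almost everywhere on the set where they agree. After discarding another null set of $B$, branches with the same value of $\Phi$ have the same $\mu_kQ_k$ for all $k$. They then have the same $\mu$, $\mathcal J$ and $Q$.

At a critical pair $(\bar Q,\bar\mu)$, the multiplier $\bar\mu_k=\operatorname{tr}(V_k\bar Q_k)/P_k$ vanishes exactly when $H_k\bar Q_k=0$. Thus the restriction of the pair to $\mathcal J=\{k:\bar\mu_k>0\}$ lies on a branch. It follows that critical pairs with the same sum rate have the same matrix $\bar S$.

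*Step 2: a local error bound.* Let $(Q,\mu)$ be feasible and near $(\bar Q,\bar\mu)$, and put $\varepsilon=\|SQ\|$. For $k\notin\mathcal J$, we have $\bar Q_kS_kQ_k=-\mu_k\bar Q_kB_kQ_k$, so $\mu_k=O(\varepsilon)$. Then $\operatorname{tr}(V_kQ_k)=O(\varepsilon)$, and hence $H_kQ_kH_k^\dagger=O(\varepsilon)$. Consequently $V=V^{\mathcal J}+O(\varepsilon)$ and $\Theta(Q,S)=B_{\mathcal J}+O(\varepsilon)$.

For $k\in\mathcal J$, let $\Pi_k$ project onto the top $\rho_k$ eigenvectors of $Q_k$. Then $S_k\Pi_k=O(\varepsilon)$. Since $\bar Q_k+\bar S_k$ is invertible, $S_k'=(I-\Pi_k)S_k(I-\Pi_k)$ is uniformly invertible on $\ker\Pi_k$. This gives $Q_k(I-\Pi_k)=O(\varepsilon)$. So $(Q_k\Pi_k,S'_k)_{\mathcal J}$ is a point of $\mathcal N$ within $O(\varepsilon)$ of $(Q,S)_{\mathcal J}$. The inverse function theorem yields

$$(Q,S)_{\mathcal J}=(\bar Q,\bar S)_{\mathcal J}+O(\varepsilon).$$

With the estimates for $k\notin\mathcal J$, this gives $S=\bar S+O(\varepsilon)$ in all blocks.

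Now (R1) follows by compactness, since $\|SQ\|\ge c\|\mu\|$ for large $\mu$. At a solution, $\mathcal J$ contains every user. The solution is therefore isolated, hence unique by convexity, and (R2) holds. ∎

## III. Spectral Geometries and Their Gradient Flows

Fix $0\le a\le b$ with $r=a+b\ge1$, and put $\kappa=1/(r-1)$ if $r>1$. We use the metric $\langle A,\mathsf M_Q^{-1}B\rangle$, where

$$\mathsf M_QA=\tfrac12(Q^aAQ^b+Q^bAQ^a).$$

Greek indices denote components in an eigenbasis of $Q$, whose eigenvalues are $q_\alpha$. In this basis, $\mathsf M_Q$ multiplies $A_{\alpha\beta}$ by $\phi(q_\alpha,q_\beta)>0$, where $\phi(x,y)=(x^ay^b+x^by^a)/2$.

**Proposition 1.** *The gradient ascent dynamics on $\mathcal X^\circ$ are*

$$\dot Q=\mathsf M_QS,\qquad S=S(Q,\lambda),\qquad\lambda_k=\operatorname{tr}(Q_k^rV_k)/\operatorname{tr}Q_k^r.\tag{RG}$$

*Interior trajectories exist for all $t\ge0$, and*

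$$D:=\frac{d\Phi}{dt}=\sum\nolimits_{\alpha,\beta}q_\alpha^bq_\beta^a|S_{\alpha\beta}|^2\ge q_{\min}^a\|SQ^{b/2}\|^2.\tag{3}$$

*For $t\ge1$, we have $q_{\min}\ge ct^{-\kappa}$ if $r>1$, and $q_{\min}\ge e^{-Ct}$ if $r=1$.*

*Proof:* The blocks of $\mathsf M_QS$ are traceless, and $\langle S,A\rangle=\langle V,A\rangle$ whenever $A$ has traceless blocks. This gives (RG) and (3). Trajectories are analytic, so they have analytic eigenpairs by Rellich's theorem, and $\dot q_\alpha=q_\alpha^rS_{\alpha\alpha}$. Since $S$ is bounded, integration gives the lower bounds, and these give global existence. ∎

*Remark 1.* The choices $a=b=1$ and $a=b=\frac12$ give equations (10) and (15) of [1], once the factor $Q_k$ missing from the last term of the latter is restored. The choice $(a,b)=(0,1)$ is the Bures–Wasserstein flow.

Our analysis uses a rescaled dual variable. Let $\psi(x)=-\kappa x^{1-r}$ if $r>1$ and $\psi(x)=\log x$ if $r=1$, and set $Z=\psi(Q)/t$. Since $\psi(Q)$ is bounded above, $\limsup_{t\to\infty}\lambda_{\max}(Z)\le0$.

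**Proposition 2.** *Along (RG),*

$$t\dot Z=\mathsf G_Q(S-Z),\tag{4}$$

*where $\mathsf G_Q$ multiplies the $(\alpha,\beta)$ entry by $G(q_\alpha,q_\beta)$, with*

$$G(x,y)=\phi(x,y)\frac{\psi(x)-\psi(y)}{x-y},\qquad G(x,x)=1.$$

*The function $G$ is symmetric and depends only on $u=x/y$. For $u\ge1$, up to constant factors,*

$$G\asymp u^{b-1}\quad(r>1),\qquad G\asymp u^{b-1}(1+\log u)\quad(r=1).\tag{5}$$

*Proof:* The derivative of a matrix function acts entrywise by divided differences [14, Ch. V], so $\frac d{dt}\psi(Q)=\mathsf G_QS$. Also $\mathsf G_QZ=Z$, because $Z$ is diagonal in the eigenbasis. This proves (4). For (5), note that $\phi(u,1)\asymp u^b$, while the divided difference is comparable to $1/u$ if $r>1$ and to $(1+\log u)/u$ if $r=1$. ∎

*Remark 2.* The metric is the Hessian of a trace function exactly when $G\equiv1$. By (5), this requires $b=1$ and $a>0$. If also $a<1$, then $G\to1/(2a)$ as $u\to\infty$. This leaves only $(1,1)$ and $(\frac12,1)$, and both have $G\equiv1$. We claim no novelty for attaining capacity in these two cases or in the Bures–Wasserstein case.

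## IV. Convergence Analysis

By (3), $\Phi(Q(t))$ increases weakly to a limit $\Phi_\infty$, and $D$ is integrable. Write $\Delta(t)=\Phi^*-\Phi(Q(t))$. Our main results are the following.

**Theorem 1.** *Let the channel be regular, as almost every channel is.*

*(i) If $b\ge1$, every interior trajectory of (RG) converges to $Q^*$. Moreover,*

$$\Delta(t)=\begin{cases}O(t^{-\kappa})&\text{if }b>1,\\ O(t^{-c})&\text{if }b=1,\ a>0,\\ O(e^{-ct})&\text{if }b=1,\ a=0.\end{cases}$$

*(ii) If $b<1$ and $Q^*$ is singular, then $\Phi_\infty<\Phi^*$ for almost every initial point in $\mathcal X^\circ$.*

**Theorem 2.** *Let the channel be arbitrary.*

*(i) If $b\ge2$ and $r>2$, every interior trajectory approaches the solution set, and*

$$\lim_{t\to\infty}t^\kappa\Delta(t)=\sigma:=\kappa^\kappa\operatorname{tr}\big[(-S^*)^{1-\kappa}\big].$$

*(ii) If $a=0$ and $1\le b<2$, every interior trajectory has finite Euclidean length and converges to a solution.*

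### A. Convergence on regular channels

*Proof of Theorem 1(i):* The case $b>2$ follows from Theorem 2(i), which is proved independently below. So let $1\le b\le2$.

Put $\omega(t)=t^{-a\kappa}$ if $r>1$ and $\omega=1$ if $r=1$ (in which case $a=0$). For $r>1$ we have $a\kappa+(b-1)\kappa=1$. Hence $\int_1^\infty\omega=\infty$, and Propositions 1 and 2 give

$$D\ge c\,\omega\|SQ\|^2,\qquad c\le G(q_\alpha,q_\beta)\le Ct\omega.\tag{6}$$

Take $\bar S$ from (R1) with $v=\Phi_\infty$. By (4) and the Cauchy–Schwarz inequality for $\mathsf G_Q$, for large $t$,

$$\begin{aligned}t\tfrac d{dt}\|Z-\bar S\|^2&\le-\langle Z-\bar S,\mathsf G_Q(Z-\bar S)\rangle+\langle S-\bar S,\mathsf G_Q(S-\bar S)\rangle\\&\le-c\|Z-\bar S\|^2+CtD.\end{aligned}$$

Since $D$ is integrable, $Z\to\bar S$, and so $\bar S\preceq0$. By (6), $SQ\to0$ along some sequence of times tending to infinity, and (R1) gives $S\to\bar S$ along it. Thus (2) yields $\Phi_\infty=\Phi^*$. It follows that $Q\to Q^*$ and $\bar S=S^*$.

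For the rates, combine (1), the inequality $-S^*\preceq C(S^*)^2$, (R1) and (R2):

$$\Delta\le-\langle S^*,Q\rangle+\langle S-S^*,Q^*-Q\rangle\le C\|SQ^{1/2}\|^2.$$

Hölder's inequality gives $\|SQ^{1/2}\|^{2b}\le C\|SQ^{b/2}\|^2$. By (3), $\dot\Delta\le-c\,\omega\Delta^b$, and integration gives the three rates. ∎

### B. Convergence on arbitrary channels

Without (R1), the critical set may be degenerate, and we do not know in advance that $S$ converges. We replace the error bound by an asymptotic Euler identity. Its proof uses the curve selection lemma [15]: if $x$ lies in the closure of a semianalytic set, there is an arc, analytic at $s=0$, that starts at $x$ and lies in the set for small $s>0$.

**Lemma 2.** *Fix $v\in\mathbb R$ and let $f=v-\Phi$. Consider a bounded sequence of pairs $(Q,\mu)\in\mathcal X\times\mathbb R^K$ along which $f\to0$.*

*(a) We have $f=O(\|SQ\|)$.*

*(b) Suppose also that, for a positive sequence $\varepsilon\to0$, a constant $\gamma>0$ and all $\alpha$,*

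$$\|SQ\|\le C\varepsilon,\qquad q_\alpha\ge\varepsilon/C,\qquad|S_{\alpha\alpha}|\le C(\varepsilon/q_\alpha)^{1+\gamma}.\tag{7}$$

*Then $f+\langle S,Q\rangle=o(\varepsilon)$.*

*Proof:* Write $Q=U\operatorname{diag}(q)U^\dagger$ with $U$ block-unitary. Decrease $\gamma$ to a rational number, so that (7) is semianalytic in $(U,q,\mu,\varepsilon)$.

If either claim fails, curve selection gives an analytic arc in these variables with $f(0)=\varepsilon(0)=0$ and $\varepsilon(s)>0$ for $s>0$. In case (a), the arc satisfies $\|SQ\|<\varepsilon|f|$. In case (b), it satisfies (7) and $|f+\langle S,Q\rangle|\ge\eta\varepsilon$ for a fixed $\eta>0$.

Let $\nu_\alpha$ be the order of vanishing of $q_\alpha$ at $s=0$, with $\nu_\alpha=0$ if $q_\alpha\equiv0$. Then $sq_\alpha'=(\nu_\alpha+O(s))q_\alpha$. Since $f'=-\langle S,Q'\rangle$ and $Q'=U\operatorname{diag}(q')U^\dagger+[U'U^\dagger,Q]$, we get

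$$sf'=-\sum\nolimits_\alpha\nu_\alpha q_\alpha S_{\alpha\alpha}+O(s\|SQ\|).\tag{8}$$

An analytic function vanishing at $0$ satisfies $f=O(|sf'|)$. Thus $f=O(\|SQ\|)$ on the arc, which is a contradiction in case (a).

In case (b), let $\nu$ be the order of $\varepsilon$. By (7), $\nu_\alpha\le\nu$, and $q_\alpha S_{\alpha\alpha}=o(\varepsilon)$ whenever $\nu_\alpha<\nu$. So (8) becomes $sf'=-\nu\langle S,Q\rangle+o(\varepsilon)$. On the other hand, $f=O(s^\nu)$ implies $sf'=\nu f+o(\varepsilon)$. Hence $f+\langle S,Q\rangle=o(\varepsilon)$, again a contradiction. ∎

*Proof of Theorem 2(i):* Let $f=\Phi_\infty-\Phi\ge0$, and rescale by setting

$$\hat Q=t^\kappa Q\succeq cI,\qquad\hat D=t^{\kappa+1}D=\sum\hat q_\alpha^b\hat q_\beta^a|S_{\alpha\beta}|^2.$$

*Step 1: the Euler identity.* Since $b\ge2$, we have $\|S\hat Q\|^2\le C\hat D$. Also $|S_{\alpha\alpha}|\le\hat D^{1/2}\hat q_\alpha^{-r/2}$. We claim that

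$$t^\kappa\big(f+\langle S,Q\rangle\big)=o(1+\hat D).\tag{9}$$

Along times with $\hat D\to\infty$, the left side is $O(\hat D^{1/2})$ by Lemma 2(a). Along times with $\hat D$ bounded, it tends to zero by Lemma 2(b), with $\varepsilon=t^{-\kappa}$ and $\gamma=r/2-1$. Every sequence of times tending to infinity has a subsequence of one of these two kinds, so (9) holds.

*Step 2: a self-similar energy.* Let $h=\frac\kappa{r-2}\operatorname{tr}Q^{2-r}$, whose Euclidean gradient is $\psi(Q)$. The identity $\mathsf M_Q\psi(Q)=-\kappa Q$ gives

$$\dot h=-\kappa\langle S,Q\rangle,\qquad\langle\psi(Q),\mathsf M_Q\psi(Q)\rangle=(1-\kappa)h.$$

Define $E=t^\kappa f+t^{\kappa-1}h\ge0$ and

$$\Gamma=\sum\hat q_\alpha^b\hat q_\beta^a|(S-Z)_{\alpha\beta}|^2=\hat D+2\kappa\langle S,\hat Q\rangle+(1-\kappa)t^{\kappa-1}h.$$

Differentiating $E$, we find

$$t\dot E=-\Gamma+\kappa t^\kappa\big(f+\langle S,Q\rangle\big).$$

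The term $t^{\kappa-1}h=\frac{\kappa}{r-2}\operatorname{tr}\hat Q^{2-r}$ is bounded, so the triangle inequality gives $\hat D\le2\Gamma+C$. By (9),

$$t\dot E\le-\Gamma/2+o(1).\tag{10}$$

Since $E\ge0$, this forces $\liminf\Gamma=0$. Along times with $\Gamma\to0$, we have $\|S-Z\|^2\le C\Gamma\to0$ and $\|SQ\|=O(t^{-\kappa})$. Therefore (2) gives $\Phi_\infty=\Phi^*$. All limit points are thus solutions, $f=\Delta$, and $S\to S^*$.

*Step 3: the constant.* Take any sequence of times tending to infinity with $\Gamma\to0$. Along it, $Z\to S^*$ and $\langle S-Z,\hat Q\rangle=O(\Gamma^{1/2})$. Since $Z=-\kappa\hat Q^{1-r}$, (9) gives

$$t^\kappa f=\kappa\operatorname{tr}\hat Q^{2-r}+o(1)=\kappa\operatorname{tr}\big[(-Z/\kappa)^{1-\kappa}\big]+o(1)\to\sigma.$$

Along the same sequence, $E\to E^*:=\sigma+\sigma/(r-2)$.

Fix $\eta>0$. By the preceding paragraph, $\Gamma$ is bounded away from zero at all large times with $|E-E^*|\ge\eta$. At those times (10) gives $t\dot E\le-c_\eta<0$. Hence $E$ eventually stays below $E^*+\eta$. It cannot reach $E^*-\eta$ at a large time, since it would then decrease to $-\infty$. So $E\to E^*$.

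By (10), $\int_\tau^{\rho\tau}\Gamma\,dt/t\to0$ as $\tau\to\infty$, for each $\rho>1$. We can therefore pick times in $[\tau/\rho,\tau]$ and in $[\tau,\rho\tau]$ along which $\Gamma\to0$. As $f$ is monotone, every limit point of $\tau^\kappa f(\tau)$ lies in $[\rho^{-\kappa}\sigma,\rho^\kappa\sigma]$. Let $\rho\downarrow1$. ∎

*Proof of Theorem 2(ii):* Again let $f=\Phi_\infty-\Phi$. Choose an even integer $N$ with $1-1/N\ge b/2$. The function $F(X)=\Phi(X^N)$ is analytic on the compact manifold of Hermitian profiles with $\operatorname{tr}X_k^N=P_k$. At $X=Q^{1/N}$, its differential is $A\mapsto\langle S,\sum_jX^jAX^{N-1-j}\rangle$. Hence

$$\|\nabla F\|\le C\|SQ^{1-1/N}\|\le C\sqrt D.$$

The Łojasiewicz inequality [15] states that $|F-\Phi_\infty|^\vartheta\le C\|\nabla F\|$ near the level $\Phi_\infty$, for some $\vartheta\in(0,1)$. As long as $f>0$, it gives

$$\|\dot Q\|\le C\sqrt D\le-C\tfrac d{dt}f^{1-\vartheta}.$$

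If $f$ reaches zero, the trajectory is stationary. In either case it has finite length, and its limit satisfies $SQ=0$ by (3).

The matrix $S$ is Lipschitz in $Q$, so $\dot S$ is integrable. By (4) and (5),

$$\tfrac d{dt}\|Z-S\|\le-(c/t)\|Z-S\|+\|\dot S\|.$$

Thus $Z-S\to0$, and (2) shows that the limit is a solution. ∎

### C. Sharpness of the threshold

When $b<1$, the active eigenspaces stop rotating too early. We show that they can then reach the correct position from only a null set of initial points.

*Proof of Theorem 1(ii):* Here $0<a\le b<1$, and $\Phi_\infty=\Phi^*$ is equivalent to $Q\to Q^*$. Split each user's space into the range and the kernel of $Q_k^*$. By (R2),

$$Q^*=\operatorname{diag}(L^*,0),\qquad S^*=\operatorname{diag}(0,A^*),\qquad L^*\succ0\succ A^*.$$

All matrices below remain block-diagonal across users. By the inverse function theorem, the formula

$$Q=e^{\Xi(\theta)}\operatorname{diag}(L,X)e^{-\Xi(\theta)},\qquad\Xi(\theta)=\begin{pmatrix}0&-\theta^\dagger\\\theta&0\end{pmatrix},$$

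defines coordinates $(\theta,L,X)$ on a small neighborhood $\mathcal U$ of $Q^*$. The variable $\theta$ has positive dimension because $Q^*$ is singular. Let $\mathcal B$ be the Borel set of interior points whose forward orbits stay in $\mathcal U$ and tend to $Q^*$.

*Claim: if $Q(t)\to Q^*$, then for all large $t_0$, no point of $\mathcal B$ other than $Q(t_0)$ has the same coordinates $(L,X)$.*

This implies the result. By Fubini's theorem, the union of the $\theta$-fibers of $\mathcal B$ that are null in $\theta$ is a null set. By the claim, each orbit tending to $Q^*$ visits this set at an integer time. The flow maps are diffeomorphisms onto their images, so the initial points of these orbits form a null set.

To prove the claim, let $Q'$ be a second orbit with $Q'(t_0)\in\mathcal B$ and the same $(L,X)$ at $t_0$. We write $\delta$ for a primed quantity minus its unprimed counterpart. Constants may depend on the orbit $Q$, but not on $t_0$ or $Q'$.

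*Step 1: moving frames.* For $t\ge t_0$, write $Q=U\operatorname{diag}(L,X)U^\dagger$ and $T=U^\dagger SU$, where $U(t_0)=e^{\Xi(\theta)}$ and

$$\dot L=\mathsf M_LT_{11},\qquad\dot X=\mathsf M_XT_{22},\qquad\dot U=U\Xi(\Omega),$$

$$\Omega L-X\Omega=\tfrac12(X^aT_{21}L^b+X^bT_{21}L^a).\tag{11}$$

These equations are the blocks of (RG). The linear operator on the left of (11) is uniformly invertible, because the spectra of $L$ and $X$ are separated.

In $\mathcal U$ we have $-CI\preceq T_{22}\preceq-cI$, so the eigenvalues of $\psi(X)$ decrease at speeds in $[c,C]$. For the rest of this proof, set $Z=\psi(X)/t$. If $t_0$ is large, then

$$-CI\preceq Z,Z'\preceq-cI\qquad(t\ge t_0).\tag{12}$$

If $r>1$, it follows that $\Omega=O(t^{-a\kappa})$, and $a\kappa>1$ because $b<1$. If $r=1$, then $\Omega$ decays exponentially. So $U$ and $U'$ converge and stay near $I$. Put

$$\zeta(t)=\sup\nolimits_{[t_0,t]}\big(\|\delta U\|+\|\delta X\|\big).$$

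*Step 2: the active block.* Let $L_0$ be the traceless part of $L$, taken user by user. The power constraints determine $L$ from $(L_0,X)$, so $\dot L_0=F(L_0,U,X)$. Here $F$ is a smooth function of $(L_0,U,X,X^r)$, and is therefore Lipschitz in $(U,X)$.

At $(U,L,X)=(I,L^*,0)$, and for $A$ with traceless blocks supported on the range of $Q^*$,

$$\langle A,\mathsf M_{L^*}^{-1}(\partial_{L_0}F)A\rangle=-\Big\|W^{-1/2}\Big(\sum\nolimits_kH_kA_kH_k^\dagger\Big)W^{-1/2}\Big\|^2.$$

This is negative for $A\ne0$, since otherwise $Q^*+sA$ would also be a solution for small $s$. By continuity, in the norm $|A|^2=\langle A,\mathsf M_{L^*}^{-1}A\rangle$,

$$\tfrac d{dt}|\delta L_0|\le-c|\delta L_0|+C(\|\delta U\|+\|\delta X\|).\tag{13}$$

As $\delta L_0(t_0)=0$, we obtain $\|\delta L\|+\|\delta T\|\le C\zeta$. We may also apply (13) to the orbit $Q$ and its stationary limit. This shows that $T$ converges exponentially when $r=1$.

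*Step 3: the inactive block.* We find an integrable function $w(t)\to0$, independent of $t_0$ and $Q'$, such that

$$\|X^p\|+\|(X')^p\|\le w,\qquad\|\delta(X^p)\|\le w\zeta\qquad(p=a,b,1).\tag{14}$$

The first bound follows from (12). For the second, let $R=T_{22}-Z$ and $A_\infty=\lim T_{22}$. Changing $t_0$ only conjugates $X$ and $R$ by a constant unitary matrix. As in (4), $t\dot Z=\mathsf G_XR$, and so

$$t\,\delta\dot Z=\mathsf G_{X'}(\delta T_{22}-\delta Z)+(\mathsf G_{X'}-\mathsf G_X)R.\tag{15}$$

Suppose first that $r>1$. By homogeneity, $\mathsf G_X$ is a smooth function of $Z$ alone, and it is uniformly positive on the compact convex set (12). Thus

$$t\tfrac d{dt}\|Z-A_\infty\|\le-c\|Z-A_\infty\|+o(1),$$

which gives $R\to0$. For large $t_0$, (15) then yields $t\frac d{dt}\|\delta Z\|\le-c\|\delta Z\|+C\zeta$, so $\|\delta Z\|\le C\zeta$. Since $X^p=(-tZ/\kappa)^{-p\kappa}$, (14) holds with $w=Ct^{-a\kappa}$.

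Now suppose that $r=1$. Let $Y=\log X$, with eigenvalues $y_\alpha$, and let $\operatorname{ad}_Y=[Y,\cdot\,]$. Then $\mathsf G_X=g(\operatorname{ad}_Y)$, where

$$g(u)=\frac{u\cosh((b-a)u/2)}{2\sinh(u/2)}>0.$$

Both $g$ and $g'$ decay exponentially, so $|g(v)-g(u)|\le C|v-u|/(1+|u|)$. In an eigenbasis of $Y$, the matrix unit $e_{\alpha\beta}$ is an eigenvector of $\operatorname{ad}_Y$ with eigenvalue $u=y_\alpha-y_\beta$. The spectral theorem for the self-adjoint operator $\operatorname{ad}_{Y'}$ gives

$$\|(g(\operatorname{ad}_{Y'})-g(u))e_{\alpha\beta}\|\le\frac{C\|(\operatorname{ad}_{Y'}-u)e_{\alpha\beta}\|}{1+|u|}\le\frac{C\|\delta Y\|}{1+|u|}.$$

Since $\mathsf G_{X'}$ is positive and bounded, (15) implies

$$\tfrac d{dt}\|\delta Z\|\le\ell\|\delta Z\|+C\zeta/t,\qquad\ell=C\sum\nolimits_{\alpha,\beta}\frac{|R_{\alpha\beta}|}{1+|y_\alpha-y_\beta|}.$$

The function $\ell$ depends only on the orbit $Q$. Put $\xi=\langle R,\mathsf G_XR\rangle$. By Step 2,

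$$t\tfrac d{dt}\|Z-A_\infty\|^2=-2\xi+O(e^{-ct}).$$

Hence $\int^\infty\xi\,dt/t<\infty$, and so $\int^t\xi=o(t)$. Splitting the sum at $|y_\alpha-y_\beta|=\Lambda$ gives $\ell\le C/\Lambda+C_\Lambda\sqrt\xi$ for every $\Lambda>0$. Therefore $\int^t\ell=o(t)$, and Grönwall's inequality gives $\|\delta Y\|\le e^{o(t)}\zeta$. By (12), $\|\delta(X^p)\|\le e^{-ct}\|\delta Y\|$, so (14) holds with an exponentially decaying $w$.

*Step 4: conclusion.* By (11), (14) and Step 2, $\|\delta\dot U\|\le Cw\zeta$. Let

$$\eta=C\int_{t_0}^\infty w+\sup\nolimits_{t\ge t_0}w,$$

and take $t_0$ so large that $\eta<1/4$. Then $\zeta\le\|\delta U(t_0)\|+\eta\zeta$, and consequently

$$\|\delta U(\infty)-\delta U(t_0)\|\le2\eta\|\delta U(t_0)\|.$$

Both orbits tend to $Q^*$, so $U(\infty)$ and $U'(\infty)$ preserve its range. Thus $\delta U_{21}(\infty)=0$. For small $\mathcal U$, the form of the chart gives $\|\delta U_{21}(t_0)\|\ge\frac12\|\delta U(t_0)\|$. These facts force $\delta U(t_0)=0$, which proves the claim. ∎

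**Corollary 1.** *Suppose that $\sum_k(m_k^2-1)>n^2$. For almost every channel, all interior trajectories of (RG) converge to a solution if and only if $b\ge1$. For the metrics $\operatorname{tr}(Q^{-r/2}AQ^{-r/2}B)$ with $r\ge1$, this condition is $r\ge2$.*

*Proof:* By counting dimensions, the map $A\mapsto\sum_kH_kA_kH_k^\dagger$ has a nonzero kernel on Hermitian profiles with traceless blocks. A unique solution therefore cannot be positive-definite. Apply Lemma 1 and Theorem 1. ∎

*Remark 3.* If $r>1$ and $S^*\ne0$, then (1) and Proposition 1 give $\Delta\ge-\langle S^*,Q\rangle\ge ct^{-\kappa}$. So on a regular channel with a singular solution, the exponent in Theorem 1(i) is exact for $b>1$. On such a channel, Bures–Wasserstein is the only geometry in the family whose interior trajectories all approach capacity exponentially fast.

## V. An Explicit Example

The failure below the threshold can be checked by hand. Take one user with $H=(1\ \ 0)$ and $P=1$, and let $a=b=\frac12$. Then $\Phi=\log(1+Q_{11})$ and $\Phi^*=\log2$. With $d=\sqrt{\det Q}$, we have $Q^{1/2}=(Q+dI)/\sqrt{1+2d}$. Substitution in (RG) gives

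$$\dot Q_{12}=\frac{\chi d}{1+2d}\,Q_{12},\qquad2\dot d=\chi d,\qquad\chi=\frac{1-2Q_{11}}{1+Q_{11}}.$$

Thus $Q_{12}/(1+2d)$ is conserved. Since $d\le\frac12$ and $Q_{22}\ge|Q_{12}|^2$,

$$\Phi(Q(t))\le\log\big(2-|Q_{12}(0)|^2/4\big)\qquad\text{for all }t\ge0.$$

Every non-diagonal interior starting point therefore misses capacity, contrary to Theorem 1 of [1] for the Shahshahani metric. The Morse–Bott argument sketched there does not account for the additional rest points on the boundary, where the metric is singular.

## VI. Conclusions and Future Directions

Within the family considered here, gradient ascent needs no Hessian structure to reach the sum capacity. The condition $b\ge1$ is sufficient on almost every channel, and on those channels it is also necessary when the optimum is rank-deficient. In the two ranges of Theorem 2, capacity is attained on every channel.

Three questions are not settled here. The first is the behavior of the remaining non-Hessian flows with $b\ge1$ on the null set of irregular channels; for the metrics of [1], this is the range $2<r<4$. The second is whether the trajectories of Theorem 2(i) converge to a single point when the solution is not unique. The third is the extension of our results to discrete time.
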